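# Fixed Effects, Feedback, and the Uniqueness of the Linear Probability Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary response panel models in which both the fixed effects and the feedback from outcomes to later covariates are unrestricted. Logit and probit slopes are not point identified in this setting for any finite number of periods. We show that the slope of the linear probability model, truncated at zero and one, is point identified from four periods and not from three, provided the covariates alone cannot move the probability from zero to one. The covariates may be discrete or continuous. We then find every index model with this property. The error must be uniform or a possibly truncated exponential, so the truncated linear model is the only symmetric one. Estimation is by instrumental variables on a sample trimmed according to past outcomes. With four periods, the estimator is root-$N$ normal and efficient for discrete covariates, and attains the minimax rate $N^{-2/5}$ for a continuous covariate.

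## 1 Introduction

A researcher with a short panel on a binary outcome typically has two concerns: units differ in permanent, unobserved ways, and the covariates may react to past outcomes. A common response is to specify a linear probability model (LPM), difference away the fixed effect, and use lagged variables as instruments (Anderson and Hsiao, 1981; Arellano and Bond, 1991). Chen, Martin and Wooldridge (2023), hereafter CMW, count this easy passage to instrumental variables (IV) and panel data among the main attractions of the LPM.

The passage has a cost. A linear probability must stay in the unit interval, which restricts the fixed effects that were supposed to be free. Horrace and Oaxaca (2006) truncate the probability at zero and one, giving what CMW call the ramp model. CMW estimate it in a cross section by repeatedly dropping observations whose fitted values leave the unit interval. In a short panel there is no consistent fitted value to trim on, and differencing no longer removes the fixed effect. Pua (2015) shows that IV estimation of a dynamic LPM can miss the average effect as well.

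Smooth models appear to fare no better. Under strict exogeneity, Chamberlain (2010) singles out the logit in two-period panels, and Davezies, D'Haultfœuille and Mugnier (2023) find further models in longer ones. With feedback, even the logit fails. Bonhomme, Dano and Graham (2023, Corollary 3), whose work is closest to ours, consider one binary covariate, a fixed effect $c$ with known finite support, and probabilities $G(\beta x+c)$ strictly between zero and one. They prove that if $1$, $G(c)$ and $G(\beta+c)$ are linearly independent, then $\beta$ is not identified at regular interior parameter points, whatever the number of periods.

Existing positive results add restrictions. Honoré and Lewbel (2002) use a special regressor, and Arellano and Carrasco (2003) restrict how the heterogeneity depends on the covariates. The linear and exponential specifications confine the index to the range where the formula is a probability (Wooldridge, 1997; Al-Sadoon, Li and Pesaran, 2017; see also Chamberlain, 2022). Without such restrictions, recent work computes identified sets (Botosaru, Loh and Muris, 2026).

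In this paper we show that the ramp model is point identified with the fixed effects and the feedback both unrestricted. Its flat parts are what make this possible. A success at a low value of the index and a failure at a high value prove that the unit is on the linear part of the ramp everywhere in between. Because this evidence lies in the past, it can be used to trim the sample without invalidating lagged instruments. Four periods are necessary and sufficient.

We also prove a converse. Apart from the ramp and its exponential tilts, every index model fails to be identified for all small nonzero slopes, in panels of every length. The linear independence criterion behind this converse is due to Bonhomme, Dano and Graham. We extend it to vector and continuous covariates and to probabilities that reach zero and one, and we find all models that escape it. Among symmetric models, the truncated LPM thus has the special place under feedback that the logit has in Chamberlain's theorem.

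Two further ideas have precedents. Honoré (1992) uses trimming to remove fixed effects from censored regressions, and Khan and Tamer (2009) obtain point identification from conditional moment inequalities. As far as we know, neither idea has been used to identify a binary response model with unrestricted feedback.

Section 2 presents the model and the basic inequality. Section 3 states the identification theorems. Section 4 gives estimators, proves their optimality, and discusses average partial effects (APEs). Section 5 draws implications for empirical work. All proofs are in the Appendix.

## 2 The Ramp Model with Fixed Effects and Feedback

For $t=1,\dots,T$ we observe a binary $y_t$ and a $1\times K$ vector $\mathbf x_t$. The covariates lie in a compact set $\mathcal X$ that is not contained in any affine hyperplane. Write $h_t=(\mathbf x_1,y_1,\dots,\mathbf x_t,y_t)$ for the history, with $h_0$ empty. The model is

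$$P(y_t=1\mid h_{t-1},\mathbf x_t,c)=G(\mathbf x_t\beta+c),\tag{2.1}$$

where $c\in\mathbb R$ is unobserved. The known function $G$ is a continuous CDF, strictly increasing on the interval $(\underline u,\overline u)=\{u:0<G(u)<1\}$. Let $L=\overline u-\underline u\le\infty$. Writing $\vee$ and $\wedge$ for maximum and minimum, the ramp model takes $G$ to be

$$R(u)=(u\vee0)\wedge1,\tag{2.2}$$

so that $L=1$.

A *structure* is a slope together with any joint law of $(c,h_T)$ satisfying (2.1). The *identified set* contains every $b\in\mathbb R^K$ for which some structure with slope $b$ generates the observed law of $h_T$. We call a structure *regular* if:

1. the law $\pi$ of $c$ has support $\mathbb R$;
2. for some probability measure $m$ with support $\mathcal X$, each $\mathbf x_t$ has a conditional density $q_t(\mathbf x\mid h_{t-1},c)$ with respect to $m$;
3. each $q_t$ is bounded above, and is bounded away from zero when $c$ is restricted to a compact set.

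These conditions say that every covariate value remains possible after every history. Otherwise the feedback may depend on $t$, $h_{t-1}$ and $c$ in any way. Our identification results impose regularity on the true structure only. In our non-identification results the competing structures are also regular, and have the same $\pi$.

Let $\underline z$ and $\overline z$ be the minimum and maximum of $\mathbf x\beta$ over $\mathcal X$, and let $D=\overline z-\underline z$. If $D<L$, the interval

$$I=(\underline u-\underline z,\ \overline u-\overline z)$$

is nonempty. It consists of the fixed effects for which no probability equals zero or one. The conventional panel LPM assumes $c\in I$ for every unit. We assume only that $I$ is nonempty.

Now let $G=R$ and suppose $y_1=1$ and $y_2=0$. Then $\mathbf x_1\beta+c>0$ and $\mathbf x_2\beta+c<1$, so for every $\mathbf x$,

$$(\mathbf x\beta\wedge\mathbf x_2\beta)+c\ \le\ R(\mathbf x\beta+c)\ \le\ (\mathbf x\beta\vee\mathbf x_1\beta)+c.\tag{2.3}$$

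Both bounds are additive in $c$. Define

$$M(b)=y_4-y_3-(\mathbf x_4b\vee\mathbf x_1b)+(\mathbf x_3b\wedge\mathbf x_2b).$$

Applying the upper bound in period 4 and the lower bound in period 3 gives

$$E[M(\beta)\mid\mathbf x_1,\mathbf x_2,\mathbf x_3,\ y_1=1,\ y_2=0]\le0.\tag{2.4}$$

We do not condition on $\mathbf x_4$, so feedback from $y_3$ to $\mathbf x_4$ does no harm.

When $\mathbf x_1\beta=\underline z$ and $\mathbf x_2\beta=\overline z$, the two bounds in (2.3) coincide. For example, take one binary covariate and $0<\beta<1$, and let $W$ be the event $(x_1,y_1,x_2,y_2,x_3)=(0,1,1,0,0)$. Then

$$\beta=\frac{E(y_4-y_3\mid W)}{P(x_4=1\mid W)}.\tag{2.5}$$

The general case is harder for two reasons. The extreme covariate values depend on the unknown $\beta$, and with continuous covariates they have probability zero.

## 3 When Is the Slope Identified?

The first theorem gives the exact number of periods needed in the ramp model.

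**Theorem 1.** *Let $G=R$, and let the true structure be regular with $D<1$.*

*(a) If $T\ge4$, the identified set is $\{\beta\}$. Indeed, (2.4) fails when $\beta$ is replaced by any $b\ne\beta$.*

*(b) If $T\le3$ and $\beta\ne0$, the identified set contains an open ball around $\beta$.*

The condition $D<1$ cannot simply be dropped. With a binary covariate, the curve $c\mapsto(R(c),R(\beta+c))$ has the same image for every $\beta\ge1$, so all such slopes are observationally equivalent.

Theorem 1 does not contradict Bonhomme, Dano and Graham (2023). The functions $1$, $R(c)$ and $R(\beta+c)$ are linearly independent on $\mathbb R$, but the ramp violates their assumption that probabilities stay strictly inside the unit interval.

Which other models allow the same conclusion? Call $G$ a *tilted ramp* if it has a density proportional to $e^{\lambda u}$ on $(\underline u,\overline u)$ for some $\lambda\in\mathbb R$. This class consists of the uniform distributions and the exponential distributions, which may be reflected or truncated.

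**Theorem 2.** *(a) If $G$ is a tilted ramp and $T\ge4$, the identified set is $\{\beta\}$ at every regular structure with $D<L$.*

*(b) If $G$ is not a tilted ramp, there is a set $\mathcal N\subset(0,L/2)$, depending only on $G$ and having no accumulation point in $[0,L/2)$, with the following property. For every $T$ and every regular structure with $D\in(0,L/2)\setminus\mathcal N$, the identified set contains an open ball around $\beta$. If $G$ has support $\mathbb R$, then $\mathcal N$ is empty.*

In case (b), identification fails for all sufficiently small nonzero slopes. For logit and probit it fails for every nonzero slope, even if the distribution of $c$ is known.

A tilted ramp is symmetric only when $\lambda=0$. Up to location and scale, therefore, *the ramp is the only symmetric model of the form (2.1) in which all small slopes are identified*.

A lagged outcome does not satisfy our regularity condition, because it is determined by the history. One more period takes care of this.

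**Corollary 1.** *Let $\mathbf x_t=(\mathbf d_t,y_{t-1})$, with $y_0$ observed and included in every history. Suppose regularity holds with $\mathbf d_t$ in place of $\mathbf x_t$, and that $P(y_0=1\mid c)$ is bounded away from zero and one on compact sets. Let $\mathcal X$ be the product of the support of $\mathbf d_t$ and $\{0,1\}$. If $G$ is a tilted ramp, $D<L$ and $T\ge5$, then $\beta$ is point identified.*

State dependence, feedback and heterogeneity can thus all be present at once.

## 4 Trimmed IV Estimation of the Ramp Model

Let $G=R$ and take a random sample of $N$ units. Inequality (2.4) gives a consistent estimator for any kind of covariate. Following Andrews and Shi (2013), we use indicators of boxes $B\subset\mathbb R^{3K}$ as instruments, including the empty box. Let $\tilde\beta$ minimize

$$Q_N(b)=\sup_B\frac1N\sum_{i=1}^Ny_{i1}(1-y_{i2})\,1\{(\mathbf x_{i1},\mathbf x_{i2},\mathbf x_{i3})\in B\}\,M_i(b)\tag{4.1}$$

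over a compact set containing $\beta$.

Now suppose $\mathcal X$ is finite and $\mathbf x\beta$ has a unique minimizer $\underline{\mathbf x}$ and a unique maximizer $\overline{\mathbf x}$. Call a history *certified* if it contains a success at $\underline{\mathbf x}$ and a failure at $\overline{\mathbf x}$. Certification implies $c\in I$, so

$$E(\Delta y_{t+1}-\Delta\mathbf x_{t+1}\beta\mid h_{t-1},\mathbf x_t)=0\quad\text{if }h_{t-1}\text{ is certified}.\tag{4.2}$$

These are the Arellano–Bond conditions, applied to each unit from its date of certification onward.

Let $\mathbf g(b)$ stack the functions $1\{(h_{t-1},\mathbf x_t)=j\}(\Delta y_{t+1}-\Delta\mathbf x_{t+1}b)$ over all $t\le T-1$ and all cells $j$ in which $h_{t-1}$ is certified. Put $\Gamma=-E[\partial\mathbf g/\partial b']$ and $\Omega=E[\mathbf g(\beta)\mathbf g(\beta)']$. The *trimmed IV estimator* $\hat\beta$ is two-step linear GMM based on $\mathbf g$, with $\underline{\mathbf x}$ and $\overline{\mathbf x}$ computed from $\tilde\beta$.

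**Theorem 3.** *Suppose the assumptions of Theorem 1(a) hold.*

*(a) $\tilde\beta\overset p\to\beta$.*

*(b) If $\mathcal X$ is finite and $\underline{\mathbf x}$ and $\overline{\mathbf x}$ are unique, then $\Gamma$ has rank $K$, $\Omega$ is nonsingular, and*

$$\sqrt N(\hat\beta-\beta)\Rightarrow\mathrm{Normal}\big(0,(\Gamma'\Omega^{-1}\Gamma)^{-1}\big).$$

*(c) Suppose in addition that $\pi$ has no atoms. The influence function of every regular, asymptotically linear estimator vanishes on units not certified by period $T-2$. If $T=4$, the variance in (b) is the semiparametric efficiency bound.*

Part (c) shows that the trimming loses nothing. The discarded units carry no first-order information about $\beta$.

With a continuous covariate, exact certification has probability zero, and we use units that come close to it. Let $T=4$ and $\mathcal X=[0,1]$, with $m$ Lebesgue measure. Fix $\eta\in(0,1/5]$. Let $\mathcal F$ be the class of regular structures in which $\eta\le\beta\le1-\eta$, $\eta\le q_t\le1/\eta$, and $c$ has a density that is at most $1/\eta$ everywhere and at least $\eta$ on $[0,1]$. Define

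$$s_i=y_{i1}(1-y_{i2})\,1\{x_{i1}\le\delta,\ x_{i2}\ge1-\delta,\ x_{i3}\le\eta/4\},\qquad\hat\beta_\delta=\frac{\sum_is_i\Delta y_{i4}}{\sum_is_i\Delta x_{i4}}.\tag{4.3}$$

**Theorem 4.** *With $\delta=N^{-1/10}$, we have $\hat\beta_\delta-\beta=O_p(N^{-2/5})$ uniformly over $\mathcal F$. Moreover, there is $\kappa>0$ such that, for all large $N$, every estimator $b_N$ satisfies*

$$\sup_{\mathcal F}P\big(|b_N-\beta|\ge\kappa N^{-2/5}\big)\ge\tfrac14.$$

CMW stress that slopes and APEs are different objects, and the distinction matters here. For a continuous covariate, and an index without atoms,

$$APE_{jt}=\beta_j\,P(0<\mathbf x_t\beta+c<1).$$

Theorem 1 therefore identifies the signs and ratios of these APEs. The probability on the right is at most one, and at least the identified quantity

$$P\big(y_s=1,\ y_{s'}=0\text{ and }\mathbf x_s\beta\le\mathbf x_t\beta\le\mathbf x_{s'}\beta\text{ for some }s,s'\big).$$

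For every observation in this event, the individual partial effect is exactly $\beta_j$.

The level of a population APE need not be identified. Let $\mathcal X$ be finite and $\beta\ne0$. On the event that $-\overline z<c<-\underline z$ and $\mathbf x_t\beta=\underline z$ in every period, all outcomes are zero. Replacing $c$ by $-\overline z$ on this event preserves (2.1) and the observed law, but strictly lowers $E[R(\overline z+c)-R(\underline z+c)]$.

## 5 Implications for Empirical Research

The LPM is usually defended as a convenient approximation to a logit or probit. With fixed effects and feedback it has a different defense. Once its probabilities are truncated, it is a coherent model whose slope is identified, and no other symmetric index model shares that property. This is not evidence that errors are uniform, any more than Chamberlain's theorem is evidence that they are logistic.

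The defense does not extend to the untrimmed estimator. With finite $\mathcal X$, in any regular ramp structure with $\beta\ne0$, the differenced residual $\Delta y_{t+1}-\Delta\mathbf x_{t+1}\beta$ has a strictly negative mean given $\mathbf x_t\beta=\underline z$. Trimming on past outcomes removes this bias. With a binary covariate, the result is also interpretable when the ramp is wrong. For any $G$, the ratio in (2.5) equals $E[G(\beta+c)-G(c)\mid W,x_4=1]$, an average effect for switchers of the kind studied by Chernozhukov, Fernández-Val, Hahn and Newey (2013).

The price is sample size. Suppose the covariate is an independent fair coin, $\beta=0.1$, and $c$ has density $1/2$ on $I$. Direct integration shows that the share of units certified by period $T-2$ is about 3% when $T=4$, 11% when $T=6$, and 23% when $T=10$. By Theorem 3(c), no regular estimator can make first-order use of the others.

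Finally, our theorems do not cover period dummies, which violate the common support condition. Inequality (2.4) remains valid in that case, but we do not claim that it point identifies the slope.

## Appendix

### Proof of Theorems 1(a) and 2(a)

Let $G$ be a tilted ramp. Put $\chi(u)=\int_0^ue^{\lambda s}ds$ and $\langle u\rangle=(u\vee\underline u)\wedge\overline u$. Then $G(u)=g_0+g_1\chi(\langle u\rangle)$ for constants $g_0$ and $g_1>0$. The function $\chi$ is strictly increasing, and it is Lipschitz on the set of points within any fixed distance of the support. Define

$$\psi(y,v)=e^{-\lambda v}\{(y-g_0)/g_1-\chi(v)\}.$$

This function is affine in $y$ and satisfies $\psi(G(u),v)=\chi(\langle u\rangle-v)$. Set

$$M(b)=\psi(y_4,\ \mathbf x_4b\vee\mathbf x_1b)-\psi(y_3,\ \mathbf x_3b\wedge\mathbf x_2b).$$

For the ramp, $\psi(y,v)=y-v$, so this agrees with Section 2.

*Step 1: every structure satisfies (2.4) at its own slope.* In a structure with slope $b$, the outcomes $y_1=1$ and $y_2=0$ imply $\mathbf x_1b+c>\underline u$ and $\mathbf x_2b+c<\overline u$ almost surely. Hence

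$$(\mathbf xb\wedge\mathbf x_2b)+c\le\langle\mathbf xb+c\rangle\le(\mathbf xb\vee\mathbf x_1b)+c\quad\text{for all }\mathbf x.\tag{A.1}$$

Given $(h_2,\mathbf x_3,c)$, the first $\psi$ term in $M(b)$ then has mean at most $\chi(c)$, and the second has mean at least $\chi(c)$. It remains to show that the true law violates the inequality at each $b\ne\beta$.

*Step 2: choice of covariate values.* Fix $b\neq\beta$. Among the minimizers of $\mathbf x\beta$ on $\mathcal X$, let $\mathbf a_1$ minimize $\mathbf xb$. Let $\mathbf a_2$ maximize $\mathbf xb$ on $\mathcal X$. Define

$$\mu(\mathbf x)=(\mathbf x\beta\wedge\mathbf a_2\beta)-(\mathbf xb\vee\mathbf a_1b),\qquad\mathcal S=\{\mathbf x\in\mathcal X:\mathbf x\beta\le\mathbf a_2\beta,\ \mathbf xb\ge\mathbf a_1b\}.$$

The compact set $\mathcal S$ contains $\mathbf a_1$ and $\mathbf a_2$. If $\mathbf x\beta>\mathbf a_2\beta$, then $\mu(\mathbf x)\ge\mu(\mathbf a_2)$. If $\mathbf xb<\mathbf a_1b$, then $\mu(\mathbf x)\ge\mu(\mathbf a_1)$. So $\mu$ attains its minimum over $\mathcal X$ at some $\mathbf a_3\in\mathcal S$, and $\mu(\mathbf a_3)=\mathbf a_3(\beta-b)$.

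For all $\mathbf x\in\mathcal X$,

$$\mathbf x\beta-(\mathbf xb\vee\mathbf a_1b)\ge\mu(\mathbf x)\ge\mu(\mathbf a_3).$$

We claim that the left side strictly exceeds $\mu(\mathbf a_3)$ at some point $\mathbf a_4$. Otherwise it is constant, which gives

$$(\mathbf x-\mathbf a_1)\beta=[(\mathbf x-\mathbf a_1)b]\vee0\quad\text{on }\mathcal X.$$

A point with $(\mathbf x-\mathbf a_1)b<0$ would then minimize $\mathbf x\beta$, contrary to the choice of $\mathbf a_1$. Thus $(\mathbf x-\mathbf a_1)(\beta-b)=0$ on $\mathcal X$. This is impossible because $\mathcal X$ lies in no hyperplane.

*Step 3: the violation.* Let $B_j$ be the open cube of radius $\varepsilon$ around $\mathbf a_j$. Let $A_\varepsilon$ be the event that $y_1=1$, $y_2=0$ and $\mathbf x_j\in B_j$ for $j=1,2,3$. Under the true structure,

$$E[M(b)\mid A_\varepsilon]=E[\chi(U)-\chi(V)\mid A_\varepsilon],$$

where

$$U=\langle\mathbf x_4\beta+c\rangle-(\mathbf x_4b\vee\mathbf x_1b),\qquad V=\langle\mathbf x_3\beta+c\rangle-(\mathbf x_3b\wedge\mathbf x_2b).$$

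Apply (A.1) with slope $\beta$. Uniformly on $A_\varepsilon$,

$$U\ge c+\mu(\mathbf x_4)-O(\varepsilon),\qquad V\le c+\mathbf a_3(\beta-b)+O(\varepsilon)=c+\mu(\mathbf a_3)+O(\varepsilon).$$

Therefore $\chi(U)-\chi(V)\ge-O(\varepsilon)$.

Fix a nondegenerate compact interval $C\subset I$. For $c\in C$ there is no truncation, so $U=c+\mathbf x_4\beta-(\mathbf x_4b\vee\mathbf a_1b)+O(\varepsilon)$. By Step 2 there are a fixed neighborhood $B_4$ of $\mathbf a_4$ and a constant $\gamma>0$ such that $\chi(U)-\chi(V)\ge\gamma$ whenever $c\in C$, $\mathbf x_4\in B_4$ and $\varepsilon$ is small.

By regularity, $P(A_\varepsilon)$ is at most a constant times $m(B_1)m(B_2)m(B_3)$. Also, $P(A_\varepsilon,\ c\in C,\ \mathbf x_4\in B_4)$ is at least a positive constant times the same product. Hence $E[M(b)\mid A_\varepsilon]\ge\gamma p_0-O(\varepsilon)$ for some $p_0>0$ that does not depend on $\varepsilon$. This is positive for small $\varepsilon$. ∎

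### Proof of Corollary 1

Steps 1 and 3 remain valid when periods $1,2,3,4$ are replaced by $s,s',t,t+1$, with $s,s'<t$, and $A_\varepsilon$ also fixes the outcomes $y_0,\dots,y_{t-1}$. In particular, for $c\in C$ both values of $y_t$ have probability bounded away from zero. The same then holds for the event $\mathbf x_{t+1}\in B_4$.

Let $j_1,j_2,j_3$ be the last coordinates of $\mathbf a_1,\mathbf a_2,\mathbf a_3$. We need a string $y_0\cdots y_{t-1}$ that contains the consecutive pairs $j_11$ and $j_20$ and ends in $j_3$. The following strings do so.

| $(j_1,j_2)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $j_3=0$ | 0100 | 010 | 1100 | 110 |
| $j_3=1$ | 001 | 101 | 0011 | 1011 |

In each case $t+1\le5$. ∎

### Two Lemmas

The negative results offset a change in the slope by a change in the feedback. The first lemma supplies the required change.

**Lemma 1.** *Let $C$ be a nondegenerate compact interval and let $f(b,\mathbf x,c)\in\mathbb R^n$ be continuous. Let $\mathcal V_{\mathbf x}$ be the space of functions on $C$ spanned by $1$ and the components of $f(\beta,\mathbf x,\cdot)$. Suppose each $\mathcal V_{\mathbf x}$ has dimension $n+1$, and only constants belong to all of them.*

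*Then there is $A<\infty$ such that the following holds for all $b$ near $\beta$. For any bounded measurable $e_0:\mathcal X\to\mathbb R$ and $e:\mathcal X\to\mathbb R^n$ with $\int e_0\,dm=0$, there is a function $k(\mathbf x,c)$, zero for $c\notin C$, with $\sup|k|\le A\sup|(e_0,e)|$ and*

$$\int k\,m(d\mathbf x)=0,\qquad\int k\,\pi(dc)=e_0(\mathbf x),\qquad\int k\,f(b,\mathbf x,c)\,\pi(dc)=e(\mathbf x).\tag{A.2}$$

*Proof.* Subtracting $e_0(\mathbf x)1_C(c)/\pi(C)$ from $k$ reduces the problem to the case $e_0=0$. Work in the space of functions in $L^2(\pi|_C)$ that integrate to zero. Let $f_{\mathbf x}$ be $f(b,\mathbf x,\cdot)$ minus its mean on $C$. Let $\Sigma_{\mathbf x}$ be its Gram matrix and $\Pi_{\mathbf x}$ the orthogonal projection on the span of its components. Put $\overline\Pi=\int\Pi_{\mathbf x}\,m(d\mathbf x)$.

Take first $b=\beta$. Each $\Sigma_{\mathbf x}$ is nonsingular because $\pi$ has full support. The projections are norm continuous in $\mathbf x$, so $\overline\Pi$ is a compact positive operator of norm at most one. If its norm were one, some unit vector $v$ would satisfy $\int\|\Pi_{\mathbf x}v\|^2dm=1$. By continuity and the full support of $m$, $v$ would lie in every $\mathcal V_{\mathbf x}$. It would then be constant, hence zero, a contradiction. So $\|\overline\Pi\|<1$.

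By continuity, $\Sigma_{\mathbf x}^{-1}$ and $(\mathrm{Id}-\overline\Pi)^{-1}$ are uniformly bounded for $b$ near $\beta$. Define

$$v_{\mathbf x}=e(\mathbf x)'\Sigma_{\mathbf x}^{-1}f_{\mathbf x},\qquad\xi=-(\mathrm{Id}-\overline\Pi)^{-1}\!\int v_{\mathbf x}\,dm,\qquad k(\mathbf x,\cdot)=v_{\mathbf x}+(\mathrm{Id}-\Pi_{\mathbf x})\xi.$$

This solves (A.2). The identity $\xi=\overline\Pi\xi-\int v_{\mathbf x}dm$ gives a continuous version of $\xi$. Since the $f_{\mathbf x}$ are uniformly bounded, it also gives the supremum bound. ∎

The solution is given by explicit integrals, so it is measurable in any additional variable on which $(e_0,e)$ depends.

**Lemma 2.** *Let $\mathcal N$ be the set of $d\in(0,L/2)$ for which $G(u+d)$ is an affine function of $G(u)$ on $(\underline u,\overline u-d)$. If $\mathcal N$ has an accumulation point in $[0,L/2)$, then $G$ is a tilted ramp. If $G$ has support $\mathbb R$, then $\mathcal N$ is empty.*

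*Proof.* All the affine relations have positive slope, because $G$ is strictly increasing. Choose $\bar d<L/2$ above the accumulation point. Take $d<d'<\bar d$ in $\mathcal N$ and put $\delta=d'-d$, which can be made arbitrarily small.

For $u\in(\underline u,\overline u-d')$, both $G(u+d)$ and $G(u+d')$ are affine in $G(u)$, and $G(u+d')=G(u+\delta+d)$ is affine in $G(u+\delta)$. It follows that $G(u+\delta)$ is an affine function of $G(u)$ whenever $u,u+\delta\in J$, for each of the two intervals $J=(\underline u+\bar d,\overline u)$ and $J=(\underline u,\overline u-\bar d)$.

Fix one such $J$, a point $u_0\in J$, and a sequence of such gaps $\delta_n\to0$. The increments of $G$ along the grid $J\cap(u_0+\delta_n\mathbb Z)$ are geometric. On that grid, therefore,

$$G(u)-G(u_0)=\kappa_n\int_0^{u-u_0}e^{\lambda_ns}ds$$

for some $\kappa_n>0$ and $\lambda_n$. Take multiples $a_n$ of $\delta_n$ that converge to a small $a>0$. Then

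$$e^{\lambda_na_n}=\frac{G(u_0+2a_n)-G(u_0+a_n)}{G(u_0+a_n)-G(u_0)}$$

has a finite positive limit. So $\lambda_n$ converges, and hence so does $\kappa_n$. By continuity, $G$ has a density proportional to $e^{\lambda u}$ on $J$. The two intervals overlap and cover the support, so $G$ is a tilted ramp.

If the support is $\mathbb R$, letting $u\to\pm\infty$ in an affine relation forces $G(u+d)=G(u)$, which is impossible. ∎

The last observation also appears in Bonhomme, Dano and Graham (2023, footnote 6).

### Proof of Theorem 2(b)

Write $G_1=G$ and $G_0=1-G$. The density of $h_t$ given $c$ is

$$w(h_t,c)=\prod_{s\le t}q_s(\mathbf x_s\mid h_{s-1},c)\,G_{y_s}(\mathbf x_s\beta+c).$$

For $b$ near $\beta$ we construct, period by period, a competitor with slope $b$, the same $\pi$, and feedback densities $\tilde q_t$ that converge uniformly to $q_t$ as $b\to\beta$. Its density $\tilde w$ then converges uniformly to $w$. Say that it *matches through $t$* if $\int\tilde w(h_t,c)\,d\pi=\int w(h_t,c)\,d\pi$ for all $h_t$.

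Suppose it matches through $t-1$, which is trivial for $t=1$. Fix $h=h_{t-1}$ and a provisional feedback density $q_t^\circ$. In this proof $q_t^\circ=q_t$. With $w$ and $\tilde w$ evaluated at $(h,c)$, define

$$
\begin{aligned}
e_0(h,\mathbf x)&=\int(wq_t-\tilde wq_t^\circ)\,d\pi,\\
e_1(h,\mathbf x)&=\int\{wq_tG(\mathbf x\beta+c)-\tilde wq_t^\circ G(\mathbf xb+c)\}\,d\pi.
\end{aligned}\tag{A.3}
$$

Both tend to zero uniformly as $b\to\beta$, and $\int e_0\,dm=0$.

Suppose a sufficiently small $k$ solves (A.2) with $f=G(\mathbf xb+c)$ and $e=e_1$, on an interval where $w(h,\cdot)$ is bounded away from zero. Set

$$\tilde q_t=q_t^\circ+k/\tilde w\tag{A.4}$$

on that interval, and $\tilde q_t=q_t^\circ$ elsewhere. By the first equation of (A.2), $\tilde q_t$ is a density, and it satisfies the regularity bounds. By the other two equations, the competitor matches through $t$.

It remains to find the interval. Take $\mathcal N$ from Lemma 2. Since $D\notin\mathcal N$, the functions $1$, $G(\underline z+c)$ and $G(\overline z+c)$ are linearly independent on $I$, and hence on some compact interval $C\subset I$. Each $G(\mathbf x\beta+\cdot)$ is strictly increasing on $C$, so Lemma 1 applies. By regularity, $w(h,c)$ is bounded away from zero on $C$, uniformly in $h$. After $T$ steps we obtain a matching competitor for every $b$ in a ball around $\beta$. ∎

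### Proof of Theorem 1(b)

For a small fixed $\tau>0$ put

$$C=[-\underline z+\tau,\ 1-\overline z-\tau],\qquad C^+=[-\underline z+\tau,\ 1-\underline z],\qquad C^-=[-\overline z,\ 1-\overline z-\tau].$$

The density $w(h,\cdot)$ is uniformly bounded away from zero on $C$ for all histories, on $C^+$ for histories without failures, and on $C^-$ for histories without successes.

Lemma 1 applies on $C^+$ with $f=R(\mathbf xb+c)$. Indeed, $R(\underline z+c)$ is affine there, while $R(\overline z+c)$ has a kink because $D>0$. The same holds on $C^-$ with the roles reversed. So (A.4) matches periods 1 and 2, and also matches period 3 when $y_1=y_2$.

For the remaining histories we work on $C$, where $R(\mathbf xb+c)=\mathbf xb+c$ for $b$ near $\beta$. Let $\phi_0,\phi_1$ be the affine functions on $C$ dual to $1,c$ in $L^2(\pi|_C)$. Then

$$k=e_0\phi_0+(e_1-\mathbf xb\,e_0)\phi_1\tag{A.5}$$

solves (A.2), provided that

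$$\rho(h)\equiv\int\{e_1(h,\mathbf x)-\mathbf xb\,e_0(h,\mathbf x)\}\,m(d\mathbf x)=0.\tag{A.6}$$

Before matching period 3, we make a further change in period 2 to obtain (A.6). We treat $y_1=1$. The case $y_1=0$ follows from the symmetry $(y,\beta,c)\mapsto(1-y,-\beta,1-c)$. Put

$$\zeta_b(c)=\int\{R(\mathbf xb+c)-\mathbf xb\}\,m(d\mathbf x),\qquad f=\big(R(\mathbf xb+c),\ \{1-R(\mathbf xb+c)\}\zeta_b(c)\big).$$

We check the hypotheses of Lemma 1 for this $f$ on $C^+$. There $\zeta_\beta(c)=\int\{c\wedge(1-\mathbf x\beta)\}\,dm$, and $\mathcal V_{\mathbf x}$ consists of the functions

$$\alpha_0+(1-\mathbf x\beta-c)^+\{\alpha_1+\alpha_2\zeta_\beta(c)\}.$$

On $C$ these are all the polynomials of degree at most two, so the dimension is three.

Suppose $v$ has such a representation both for $\mathbf x\beta=\underline z$ and for $\mathbf x\beta=\overline z$. Subtracting $v(1-\underline z)$ makes $\alpha_0=0$ in both. On $C$, $v$ is then a polynomial of degree at most two with the distinct roots $1-\underline z$ and $1-\overline z$. The first representation must therefore be

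$$v(c)=\kappa\,(1-\underline z-c)\{\zeta_\beta(c)-1+\overline z\}\quad\text{on }C^+.$$

For $c\in(1-\overline z,1-\underline z)$ both factors after $\kappa$ are positive, whereas the second representation gives $v(c)=0$. Hence $\kappa=0$, as required.

Compute $\rho$ using $q_3^\circ=q_3$. For each $h_1$, apply Lemma 1 with $e_0=0$ and $e(\mathbf x_2)=(0,\rho(h_1,\mathbf x_2,0))$, and call the solution $k^\circ$. Add $k^\circ$ to the density of $(h_1,\mathbf x_2)$ given $c$, and let the added mass draw $\mathbf x_3$ from $m$. Explicitly, for $c\in C^+$ and $\tilde w=\tilde w(h_1,c)$, replace $\tilde q_2$ and $q_3^\circ$ by

$$\tilde q_2+\frac{k^\circ}{\tilde w}\qquad\text{and}\qquad\frac{\tilde w\tilde q_2q_3+k^\circ}{\tilde w\tilde q_2+k^\circ}.$$

Both are densities. The competitor still matches through period 2, because $k^\circ$ is orthogonal to $1$ and to $R(\mathbf x_2b+c)$. The quantity $\rho(h_1,\mathbf x_2,0)$ falls by

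$$\int k^\circ\{1-R(\mathbf x_2b+c)\}\zeta_b(c)\,d\pi,$$

and so becomes zero. Period 3 is now matched by (A.5) when $y_1\ne y_2$, and by Lemma 1 when $y_1=y_2$.

For later use, note that $R$ is Lipschitz, so $\tilde q_t-q_t$ and $\tilde w-w$ are uniformly $O(|b-\beta|)$. ∎

### Proof of Theorem 3

(a) Let $Q$ be the population version of (4.1). Step 1 of the first proof gives $Q(\beta)=0$, and Step 3 gives $Q(b)>0$ for $b\ne\beta$. Boxes form a Vapnik–Chervonenkis class, and $M$ is bounded and Lipschitz in $b$ on compact sets. So $Q$ is continuous and $Q_N\to Q$ uniformly in probability. Consistency follows.

(b) By (a), the estimated extreme points are correct with probability tending to one. Every history has positive probability. It suffices to check the two rank conditions, after which the result is the usual limit theorem for linear GMM.

Suppose $\Gamma v=0$. Take a cell with $h_2$ certified and $\mathbf x_3$ minimizing $\mathbf xv$. In this cell $\Delta\mathbf x_4v$ is nonnegative and has mean zero. Since $\mathbf x_4$ has full support, $\mathbf xv$ is constant on $\mathcal X$, so $v=0$.

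Next, suppose a linear combination of the components of $\mathbf g(\beta)$ vanishes identically. Varying $y_T$ shows that the coefficients dated $T-1$ are zero. Varying $y_{T-1}$ then does the same for those dated $T-2$, and so on. Thus $\Omega$ is nonsingular.

(c) Let $\varphi(h_T)$ have mean zero and be orthogonal to all nuisance scores, as every component of an influence function must be. Multiply $\pi$ or $q_t$ by $1+\varepsilon k$, with $k$ bounded and conditionally centered. Orthogonality to the resulting scores says that $E(\varphi\mid c)=0$ and that $E(\varphi\mid h_{t-1},\mathbf x_t,c)$ does not depend on $\mathbf x_t$. These are the conditions in Bonhomme, Dano and Graham (2025, Theorem 2.1). We solve them for the ramp.

Put $V(h,c)=E(\varphi\mid h,c)$. Then $V(h_0,c)=0$, and for almost all $c$ with $w(h,c)>0$ and every $\mathbf x$,

$$V(h,c)=R(\mathbf x\beta+c)\,V(h,\mathbf x,1,c)+\{1-R(\mathbf x\beta+c)\}\,V(h,\mathbf x,0,c).\tag{A.7}$$

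Terms with a zero coefficient are omitted.

We claim that if $h$ is not certified, then $V(h,\cdot)$ is constant, and $V$ takes the same constant value at every one-period extension of $h$. This is trivial for histories of length $T$, and we proceed backward.

Suppose $h$ has no failure at $\overline{\mathbf x}$; the other case is symmetric. Then $w(h,c)>0$ on $I$ and on an interval just to the right of $1-\overline z$. Every extension except $(h,\overline{\mathbf x},0)$ is uncertified, and so has constant $V$.

Taking $\mathbf x=\underline{\mathbf x}$ in (A.7) shows that $V(h,c)$ is affine in $R(\underline z+c)$. Taking $\mathbf x=\overline{\mathbf x}$ shows that it equals $V(h,\overline{\mathbf x},1,\cdot)$ just to the right of $1-\overline z$, where $R(\underline z+c)$ is strictly increasing. So $V(h,\cdot)$ equals that constant everywhere. Equation (A.7) at $\overline{\mathbf x}$ now gives the same value at $(h,\overline{\mathbf x},0)$. For every other $\mathbf x$, it gives the same value at both extensions, because $R(\mathbf x\beta+c)$ is not constant on $I$. This proves the claim.

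Since $V(h_0,c)=0$, $V$ vanishes up to and including the date of certification. If that date is $T-1$, then (A.7) on $I$ forces $\varphi=0$ as well. Thus $\varphi=0$ unless $h_{T-2}$ is certified.

Now let $T=4$ and let $h_2$ be certified, so that $c\in I$. By (A.7), $V(h_3,c)=\alpha_0+\alpha_1c$ and $\varphi=\alpha_0+\alpha_1(y_4-\mathbf x_4\beta)$, with coefficients depending on $h_3$. Write $p=\mathbf x_3\beta+c$. The identity

$$0=p\,V(h_2,\mathbf x_3,1,c)+(1-p)\,V(h_2,\mathbf x_3,0,c)$$

forces $V(h_3,c)=\kappa(h_2,\mathbf x_3)(p-y_3)$. Hence

$$\varphi=\kappa(h_2,\mathbf x_3)(\Delta y_4-\Delta\mathbf x_4\beta).$$

Conversely, $\mathbf g(\beta)$ is orthogonal to the nuisance scores by (4.2). So its components span their orthogonal complement among mean-zero functions.

Because $\pi$ has no atoms, the cell probabilities are differentiable in the slope. Let $S$ be the corresponding score. Differentiating $E_b[\mathbf g(b)]=0$ at $\beta$ gives $E[\mathbf g(\beta)S']=\Gamma$. The efficient score is therefore $\Gamma'\Omega^{-1}\mathbf g(\beta)$, and its variance is $\Gamma'\Omega^{-1}\Gamma$. ∎

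### Proof of Theorem 4

*Upper bound.* All constants depend only on $\eta$. We have $E(s)\asymp\delta^2$. Since $E(x_4\mid h_3,c)\ge\eta/2$, we also have $E(s\Delta x_4)\ge(\eta/4)E(s)$.

Let $r_t=R(x_t\beta+c)-x_t\beta-c$. Then

$$E[s(\Delta y_4-\beta\Delta x_4)]=E[s(r_4-r_3)].$$

When $s=1$ we have $-\beta\delta<c<1-\beta+\beta\delta$, so $|r_t|\le\delta$. Moreover, $r_t\ne0$ requires either $c<0$ and $x_t<\delta$, or $c>1-\beta$ and $x_t>1-\delta$.

Fix $t\in\{3,4\}$. In the first case, each of $c$, $x_1$, $x_2$ and $x_t$ lies in an interval of length at most $\delta$, and $y_1=1$ has conditional probability at most $\delta$. That case has probability $O(\delta^5)$, and the second case is symmetric. So the displayed mean is $O(\delta^6)$.

The sample means of $s\Delta x_4$ and $s(\Delta y_4-\beta\Delta x_4)$ have variance $O(\delta^2/N)$. Chebyshev's inequality gives, uniformly over $\mathcal F$,

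$$\hat\beta_\delta-\beta=O_p\big(\delta^4+\delta^{-1}N^{-1/2}\big)=O_p(N^{-2/5}).$$

*Lower bound.* Take $\beta=1/2$, $c$ standard normal, and $q_t\equiv1$. Let $b=1/2+\varepsilon$. The proof of Theorem 1(b) gives a competitor that matches through period 3, with $\tilde q_t=1+O(\varepsilon)$.

For $h=h_3$ and $q_4^\circ=1$, definitions (A.3) and (A.6) give $e_0=0$, $e_1=O(\varepsilon)$ and $\rho(h)=O(\varepsilon)$. We now cancel $\rho(h)$ for most histories.

Let $a$ be the smallest covariate value at which $h$ has a success, and let $p$ be the product of the covariate values at all its successes. Take $a=p=1$ if there are none, and put $\sigma(h)=a^3p$. Suppose $\sigma(h)\ge\Lambda\varepsilon$, where $\Lambda$ is a large constant. Set $d=a/2$ and $J=[-bd/2,-bd/4]$. On $J$, $\tilde w(h,c)$ is at least a constant times $p$.

With $C$ as in the proof of Theorem 1(b), define

$$k^\circ(x,c)=\Big(1\{x<d/8\}-\frac d8\Big)\Big(1_J(c)-\frac{\pi(J)}{\pi(C)}1_C(c)\Big).$$

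This function integrates to zero in each argument separately. For $c\in J\cup C$ we have $R(bx+c)=bx+c+(-bx-c)^+$, and the last term vanishes on $C$. Consequently,

$$\iint k^\circ R(bx+c)\,dx\,d\pi\ \ge\ \pi(J)\Big(\frac{bd^2}{64}-\frac{bd^3}{64}\Big),$$

which is at least a constant times $a^3$.

There is therefore a number $\theta=O(\varepsilon/a^3)$ for which the provisional density $q_4^\circ=1+\theta k^\circ/\tilde w$ gives $\rho(h)=0$. Here $\theta k^\circ/\tilde w=O(\varepsilon/\sigma(h))=O(1/\Lambda)$. The new $e_0$ is still zero, and the new $e_1$ is $O(1/\Lambda)$. Equations (A.4) and (A.5) then match period 4 exactly after $h$. For large fixed $\Lambda$ and small $\varepsilon$, they do so with $1/2\le\tilde q_4\le2$.

Define $\sigma'(h)$ in the same way, using the values $1-x$ at the failures of $h$. By the reflection $(x,y,c)\mapsto(1-x,1-y,1-b-c)$, the same construction works when $\sigma'(h)\ge\Lambda\varepsilon$.

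On the remaining histories set $\tilde q_4=1$. For small $\varepsilon$, each of them contains both a success and a failure. If there are two successes, at $a\le a'$, and one failure, at $x$, then

$$a^4a'<\Lambda\varepsilon\qquad\text{and}\qquad(1-x)^4<\Lambda\varepsilon.$$

The Lebesgue measure of this set is at most a constant times

$$(\Lambda\varepsilon)^{1/4}\int_0^1(\Lambda\varepsilon/a')^{1/4}\,da'=O(\varepsilon^{1/2}).$$

The case of two failures is symmetric.

Both structures belong to $\mathcal F$. Their observed densities agree outside a set of measure $O(\varepsilon^{1/2})$ and differ by $O(\varepsilon)$ on it. The true density is bounded away from zero, so the chi-square divergence is $O(\varepsilon^{5/2})$.

Take $\varepsilon=2\kappa N^{-2/5}$ with $\kappa$ small. The chi-square divergence between the two $N$-fold products is then at most one, so their total variation distance is at most $1/2$. By Le Cam's two-point argument, any estimator misses the slope by at least $\varepsilon/2$ with probability at least $1/4$ under one of the two structures. ∎
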